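# How Many Dimensions Does Consideration Need? Tight Bounds for the ReLU Gate of GLANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

In the GLANCE model of Yang, Kuang and Li (2026), each latent class decides which of $M$ options to consider through a sparse gate, and all gates read one shared $d$-dimensional embedding. We ask how large $d$ must be for the classes to consider whatever they like. We study the ReLU version of the gate, with a freely chosen embedding, full-width projections and no bounds on norms or precision. For $M\ge5$, one embedding of dimension $\lceil\sqrt M\rceil$ produces every gate vector, and no embedding of dimension below $\sqrt{M-1}$ does. For $H$ classes that each consider at most $k$ options, the worst-case dimension is $\Theta(1+\min\{\sqrt k,Hk/M\})$. If only the consideration sets are prescribed, the same formula holds with $k$ replaced by $k\log(eM/k)/\log(eM)$. The constants are absolute over all $M$, $k$ and $H$. By comparison, linear scores need dimension $\min\{2k,M-1\}$ to produce every set of at most $k$ options.

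## 1 INTRODUCTION

Consider–then–choose models explain an observed decision in two steps: a person forms a shortlist and then picks from it. GLANCE (Yang et al., 2026) applies this idea to spatio-temporal counts, and reads its fitted shortlists as evidence about attention in different subpopulations. Such a reading depends on which shortlists the architecture can produce. A rigid gate may force patterns on the analyst, while a very flexible gate can do the work attributed to preferences.

The approximation theorem of Yang et al. does not address this point, because its targets are already mixtures of the model's own classes. We therefore ask: **how large must the shared embedding be for the classes to have arbitrary consideration sets?**

The answer comes from an unusual feature of the gate. It scores an option by summing rectified interactions with *all* options, so each embedding vector is both an input and a hidden unit. This has two effects. *(i)* An option can be paired with a single other option, which turns $d$ coordinates into $d^2$ usable features. *(ii)* An option can store information about shortlists to which it does not belong.

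We make three contributions, for the ReLU gate with unrestricted real parameters. *(i)* We determine the dimension needed to produce every gate vector on $M\ge5$ options. The answer is exact unless $M-1$ is a perfect square, where two consecutive values remain. *(ii)* We show that all $k$-sparse gates need a dimension between $\sqrt{k-1}$ and $\sqrt{2k+1}+4$, whatever $M$ is. *(iii)* We determine the dimension up to absolute constants for every number of options, shortlist size and number of classes, both for gate weights and for consideration sets.

## 2 RELATED WORK

**Dimension of Scoring Layers.** With linear scores, selecting every set of at most $k$ items is the classical problem of neighborly polytopes (Gale, 1963). Grivas et al. (2024) use $2k+1$ Fourier features for sparse multi-label outputs. Weller et al. (2025) relate the limits of embedding retrieval to sign rank, and Wang et al. (2026) show that dimension $\Theta(k)$ is necessary and sufficient for standard similarities. Other recent work studies low-rank approximation of softmax attention (Sui et al., 2026) and the supports that entmax selects from given router scores (Brogueira et al., 2026).

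**Memorization and VC Dimension.** One hidden layer with $O(\lceil n/d\rceil)$ units fits $n$ generic points in $\mathbb R^d$ (Baum, 1988; Bubeck et al., 2020). Madden and Thrampoulidis (2024) obtain capacity bounds from the generic rank of a Jacobian. For binary labels, a parameter can carry logarithmically many bits (Maass, 1994; Bartlett et al., 2019). In particular, unions of $r$ half-spaces in $\mathbb R^d$, $d\ge4$, have VC dimension $\Theta(dr\log r)$ (Csikós et al., 2019, building on Pach and Tardos, 2013).

**Our Position.** If separate coordinates are reserved for inputs and hidden units, these constructions transfer to the gate. They give the order $O(\sqrt k)$ and the upper bounds for sets in the dense case $k=M$. Separate coordinates waste a constant factor, however, and shattering results do not give the entropy $k\log(eM/k)$ of sparse sets. Our exact threshold uses every coordinate in both roles. Our set bounds attain the entropy at every density, however unevenly the classes overlap.

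## 3 BACKGROUND

### 3.1 Sparse Gates

For $\alpha>1$, the entmax map (Peters et al., 2019) sends scores $z\in\mathbb R^M$ to
$$g_m=\big[(\alpha-1)z_m-\tau\big]_+^{1/(\alpha-1)},$$
where $\tau$ makes $g$ a probability vector. The *consideration set* is $\mathcal C=\{m:g_m>0\}$. A class with utilities $U$ then chooses option $m$ with probability proportional to $g_me^{U_m}$.

### 3.2 Linear Scores

Suppose that $z_m=w^\top x_m$ with $x_m\in\mathbb R^d$. A consideration set and its complement then have disjoint convex hulls. If $M\ge d+2$, Radon's theorem gives a nonempty set of at most $\lfloor d/2\rfloor+1$ options for which this fails. Producing all sets of at most $k$ options therefore requires $d\ge\min\{2k,M-1\}$.

## 4 CAPACITY OF THE ROW-SUM GATE

### 4.1 The Gate

Let $X\in\mathbb R^{M\times d}$ have rows $x_m^\top$. GLANCE uses the scores $\sigma(XW_qW_k^\top X^\top)\mathbf 1$. Taking $\sigma$ to be ReLU and writing $A=W_qW_k^\top$ gives
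$$z_m(X,A)=\sum_{j=1}^M\big[x_m^\top Ax_j\big]_+ .\tag{1}$$
The embedding $X$ is shared, and class $h$ has its own matrix $A_h$.

**Assumptions.** Throughout: (i) the activation is ReLU; (ii) the projections have width $d$, so $A$ is an arbitrary $d\times d$ matrix; (iii) parameters are real and unbounded, and $X$ is freely chosen unless stated otherwise; (iv) each class has a fixed $\alpha>1$, whose value does not affect the bounds.

### 4.2 Two Measures of Capacity

Let $d_{\rm wt}(M,k,H)$ be the least positive integer $d$ with the following property. For any $H$ probability vectors with at most $k$ nonzero entries each, there are $X,A_1,\dots,A_H$ whose gates equal those vectors.

Define $d_{\rm set}(M,k,H)$ in the same way, prescribing only $H$ nonempty consideration sets of size at most $k$. Clearly $d_{\rm set}\le d_{\rm wt}$.

We write $H=\infty$ when a single $X$ must serve all targets. An embedding is *universal* if varying $A$ produces every probability vector.

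## 5 THEORETICAL ANALYSIS

We address two questions:

1. *Universality:* When does one embedding serve every possible class?
2. *Heterogeneity:* How does the required dimension grow with the number of classes?

### 5.1 Universality

**Theorem 1 (Universality Threshold).** *For every $M\ge5$,*
$$\big\lceil\sqrt{M-1}\,\big\rceil\le d_{\rm wt}(M,M,\infty)\le\big\lceil\sqrt M\,\big\rceil .$$

Thus $d^2$ class parameters control $d^2$ options, although the hidden units are tied to the inputs and all output weights equal one. The proof (Appendix A.2) pairs each option with its predecessor. A de Bruijn sequence then certifies that the resulting bilinear features are independent.

**Theorem 2 (Limited Attention).** *For all $1\le k\le M$,*
$$\sqrt{k-1}\le d_{\rm wt}(M,k,\infty)<\sqrt{2k+1}+4 .$$

Neither bound involves $M$. Up to an additive constant, the gate needs at most the square root of the dimension that linear scores require on a large universe. The proof is in Appendix A.3.

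The square-root order does not depend on these particular embeddings. It also holds for random normalized embeddings, and for sums of a time vector and a location vector, the form used in Appendix A.1 of Yang et al.

**Proposition 3 (Random and Additive Embeddings).**

*(a) Let $d\ge3$ and $x_m=(1,u_m)$, where the $u_m$ are independent uniform unit vectors in $\mathbb R^{d-1}$. If $M<d(d+1)/2$, then $X$ is almost surely universal.*

*(b) On any time–location grid with $M$ cells, some universal embedding of the form $x_{(t,s)}=a_t+b_s$ has dimension at most $3\sqrt M+6$.*

The proof is in Appendix A.4.

### 5.2 Heterogeneity

Define
$$b=\frac{k\log(eM/k)}{\log(eM)}\in[1,k].$$
Up to constants, $b$ is the number of words of $\log M$ bits needed to describe a set of at most $k$ options.

**Theorem 4 (Population Law).** *For all $M\ge2$, $1\le k\le M$ and $1\le H\le\infty$, with absolute implied constants,*
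$$d_{\rm wt}(M,k,H)=\Theta\Big(1+\min\Big\{\sqrt k,\ \frac{Hk}{M}\Big\}\Big),$$
$$d_{\rm set}(M,k,H)=\Theta\Big(1+\min\Big\{\sqrt b,\ \frac{Hb}{M}\Big\}\Big).$$

The model has $Md$ shared parameters and $Hd^2$ class parameters. The theorem says that the larger pool can always be used at full efficiency, up to a constant. Each parameter then carries a constant number of gate weights, or of order $\log M$ bits of set membership. The proof is in Appendices A.5 and A.6.

**Summary.** The required dimension is constant for small populations, then grows linearly in $H$, and finally saturates at the square root of the description length of one class.

## 6 IMPLICATIONS

**Thresholds at Practical Sizes.** The table evaluates our results at the grid sizes of Yang et al., whose experiments use $d=32$. The entries concern the architecture under our assumptions. They are not measurements of the fitted models.

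| Grid | $M$ | Linear scores (necessary) | ReLU gate (exact) | Random embedding (sufficient) |
|---|---|---|---|---|
| New York, Chicago | 308 | 307 | **18** | 25 |
| Shanghai | 600 | 599 | **25** | 35 |

**Sets Are Cheaper Than Weights.** Producing all consideration sets takes dimension $\Theta(\sqrt{M/\log M})$, whereas producing all gate vectors takes about $\sqrt M$. A gate can therefore express every shortlist while still restricting the weights within shortlists.

**Unconsidered Options Add Capacity.** Take $k=H=\lfloor\sqrt M\rfloor$, and let all classes choose their sets among the same $k$ options. Linear scores need dimension $\Omega(\sqrt M)$ in the worst case, since most $k\times k$ sign matrices have sign rank $\Omega(k)$ (Alon et al., 1985). By Theorem 4, constant dimension suffices for the gate (1). The construction stores the sets in the embeddings of the other options.

**Gates Can Absorb Utilities.** Fix a universal embedding, any utilities $U^h$ and any class-level choice distributions $f^h$. The gates $g^h_m\propto f^h_me^{-U^h_m}$ are attainable and reproduce every $f^h$ exactly. Hence, for a single table of counts, the likelihood maximized over the gates does not depend on the utilities. Learning utilities then requires further restrictions, such as norm bounds or gates shared across contexts.

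## 7 CONCLUSION

We determined how the expressive power of the ReLU gate in GLANCE depends on its shared embedding. With unrestricted parameters, universality begins at dimension $\sqrt M$, up to rounding. Parameter counting gives the correct order for gate weights, and bit counting gives the correct order for consideration sets, at every sparsity level and population size.

---

## Appendix Overview

- Section A contains the proofs.
- Section B states the limitations and remaining gaps.

## A Proofs for Theoretical Results

### A.1 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use $e_j$ for standard basis vectors.

**From scores to gates.** For a probability vector $g$, call $c=g^{\alpha-1}/(\alpha-1)$ its *target scores*. Entmax maps $c+L\mathbf 1$ to $g$ for every real $L$, with $\tau=(\alpha-1)L$.

For sets, it suffices to arrange $\{m:z_m>0\}=\mathcal C$. Indeed, (1) is nonnegative and positively homogeneous in $A$. We can therefore rescale $A$ so that $\sum_m((\alpha-1)z_m)^{1/(\alpha-1)}=1$. Then $\tau=0$ and the consideration set is $\mathcal C$.

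**Lemma 5 (Pointers).** *Let $\phi:[M]\to[M]$ and $\epsilon\in\{0,1\}$. Suppose that $x_m^\top A_0x_{\phi(m)}=\epsilon$ for all $m$, and that $x_m^\top A_0x_j<0$ whenever $j\ne\phi(m)$. Then for every $B$ and all sufficiently large $L$,*
$$z_m(X,LA_0+B)=\big[L\epsilon+x_m^\top Bx_{\phi(m)}\big]_+ .$$

*Proof.* For large $L$, all the other arguments in (1) are negative. □

**Lemma 6 (Units).** *Consider $J\le M$ functions, called units, of the form $F_j^h(m)=q_m^\top B_h\kappa_j$. Suppose that the queries $q_m\in\mathbb R^{d_1}$ and keys $\kappa_j\in\mathbb R^{d_2}$ do not depend on $h$. Then one embedding of dimension $d_1+d_2$ gives every class $h$ the scores $\sum_j[F_j^h(m)]_+$.*

*Proof.* Set $\kappa_j=0$ for $j>J$ and $x_m=(q_m,\kappa_m)$. Let $A_h$ have $B_h$ as its upper-right block and zeros elsewhere. □

Two systems of units can be merged by a direct sum. Their dimensions, numbers of units and scores then add.

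**Dimension counting.** Consider gates supported on exactly $[k]$. Such a gate determines the differences $(z_m-z_k)_{m<k}$, and every sufficiently small vector of differences belongs to such a gate. The scores are locally Lipschitz in the parameters, and a locally Lipschitz image of $\mathbb R^p$ has measure zero in $\mathbb R^n$ when $p<n$. If one fixed $X$ produces all these gates, it follows that
$$d^2\ge k-1.\tag{2}$$
If every $H$-tuple of these gates is attainable with $X$ varying, then
$$Md+Hd^2\ge H(k-1).\tag{3}$$
Inequality (2) gives the lower bounds in Theorems 1 and 2.

### A.2 Proof of Theorem 1 (Universality Threshold)

Let $d=\lceil\sqrt M\rceil\ge3$. Put $\phi(1)=1$, and $\phi(m)=m-1$ for $m\ge2$.

**Step 1: The sign pattern.** Let $t_m=2^{m-1}$, and let $X_0$ have rows $(1,t_m,t_m^2,0,\dots,0)$. Choose $A_0$ so that, for these rows,
$$x_m^\top A_0x_j=\tfrac12-(t_j-t_m/2)^2 .$$
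For $j=\phi(m)$ this equals $1/2$ if $m\ge2$, and $1/4$ if $m=1$. For all other $j$ it is at most $-1/2$. These strict signs persist for all $X$ in a neighborhood of $X_0$.

**Step 2: Independent features.** The complete directed graph on $[d]$, with loops, has an Eulerian circuit of length $d^2\ge M$. This is a de Bruijn (1946) sequence of order two. Starting it at a loop gives vertices $w_0=w_1,w_2,\dots,w_M$ such that the $M$ arcs $(w_{m-1},w_m)$ are distinct.

For the embedding $x_m=e_{w_m}$, the matrices
$$x_mx_{\phi(m)}^\top=e_{w_m}e_{w_{m-1}}^\top,\qquad m\in[M],$$
are linearly independent. Hence some $M\times M$ minor of their vectorizations is a nonzero polynomial in $X$. A nonzero polynomial cannot vanish on an open set. We may therefore choose $X$ that has both the signs of Step 1 and independent matrices $x_mx_{\phi(m)}^\top$.

**Step 3: Equalizing the scores.** Let $E_m=x_m^\top A_0x_{\phi(m)}>0$. Replace $x_m$ by $\lambda_mx_m$, where
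$$\lambda_1=E_1^{-1/2},\qquad \lambda_m=(\lambda_{m-1}E_m)^{-1}\quad(m\ge2).$$
Signs and independence are preserved, and every $E_m$ becomes $1$.

**Conclusion.** For any $c\in\mathbb R^M$, independence gives a matrix $B$ with $x_m^\top Bx_{\phi(m)}=c_m$ for all $m$. By Lemma 5, $z(X,LA_0+B)=L\mathbf 1+c$ for large $L$. Thus $X$ is universal. □

### A.3 Proof of Theorem 2 (Limited Attention)

Let $Q=2n+1$ be the least odd integer with $Q\ge\sqrt{2k+1}$, and let $\theta_m=2\pi m/M$. Let $x_m$ consist of $1$ and the pairs $\cos f\theta_m,\sin f\theta_m$ for $f\in\{1,\dots,n,Q\}$. Its dimension is $Q+2<\sqrt{2k+1}+4$.

Choose $A_0$ with $x_m^\top A_0x_j=\cos(Q\theta_m-\theta_j)-1$. Lemma 5 applies with $\epsilon=0$ and $\phi(m)\equiv Qm\pmod M$.

Since $k\le(Q^2-1)/2$, every integer $f$ with $|f|\le k$ can be written as $a+Qa'$ with $|a|,|a'|\le n$. Then
$$f\theta_m\equiv a\theta_m+a'\theta_{\phi(m)}\pmod{2\pi}.$$
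By the addition formulas, for every real trigonometric polynomial $P$ of degree at most $k$ there is a $B$ with $P(\theta_m)=x_m^\top Bx_{\phi(m)}$ for all $m$.

Let the target scores $c$ have support $\mathcal C$, with $|\mathcal C|\le k$. Interpolate $c$ on $\mathcal C$ by such a polynomial, and subtract a large multiple of $\prod_{s\in\mathcal C}(1-\cos(\theta-\theta_s))$. The result has degree at most $k$, equals $c$ on $\mathcal C$, and is negative at the other options. Lemma 5 gives $z=c$. □

### A.4 Proof of Proposition 3 (Random and Additive Embeddings)

**Part (a).** The $u_m$ are almost surely distinct. Hence Lemma 5 applies to $x_m^\top A_0x_j=u_m^\top u_j-1$, with $\phi(m)=m$ and $\epsilon=0$.

The functions $u\mapsto(1,u)^\top B(1,u)$ are all the polynomials of degree at most two. Only multiples of $\|u\|^2-1$ vanish on the sphere, so their restrictions form a space of dimension $d(d+1)/2-1\ge M$. A nonzero member of this space vanishes only on a null set. By induction on the number of points, the $M$ evaluation functionals are almost surely independent. All target scores can therefore be interpolated.

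**Part (b).** Let $t\in[T_1]$ and $s\in[T_2]$. By symmetry, assume $T_1\le T_2$. Split $[T_2]$ into $J=\lfloor\sqrt{T_2/T_1}\rfloor$ blocks, each of size at most $n=\lceil T_2/J\rceil\le2\sqrt M+1$. Let $\gamma(s)$ be the block of $s$, and $\rho(s)\in[n]$ its position in that block.

Put $r=T_1J\le\sqrt M\le T_2$. Use the query
$$\big(1,t,t^2,\gamma(s),\gamma(s)^2,e_{\rho(s)}\big),$$
and use the key $e_s\in\mathbb R^r$ if $s\le r$ and $0$ otherwise. Every coordinate depends on $t$ alone or on $s$ alone, so the embedding is additive. Its dimension is $5+n+r\le3\sqrt M+6$.

The $r$ nonzero keys provide $r$ arbitrary linear functions of the query, each repeated $T_1$ times. Index them by $(t_0,\gamma_0)\in[T_1]\times[J]$ and take
$$c(t_0,\gamma_0,\rho(s))-L(t-t_0)^2-L(\gamma(s)-\gamma_0)^2 .$$
Here $c(t_0,\gamma_0,\rho)$ is the target score at that time, block and position, or zero if there is no such option. For large $L$ the scores equal $T_1c$. Dividing $A$ by $T_1$ finishes the proof. □

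### A.5 Proof of Theorem 4: Lower Bounds and Gate Weights

Both capacities are nondecreasing in $H$, and both claimed orders are constant for $H\ge M$. It therefore suffices to prove the lower bounds for $H\le M$.

**Step 1: Lower bound for weights.** By (3),
$$d\ge\min\Big\{\frac{H(k-1)}{2M},\sqrt{\frac{k-1}2}\Big\}.$$
Together with $d\ge1$, this gives the claim.

**Step 2: Lower bound for sets.** We use the standard count for piecewise polynomial networks. Any $n\ge p$ polynomials of degree at most $3$ in $p$ real variables have at most $(24en/p)^p$ sign patterns, zeros included (Goldberg and Jerrum, 1995). By repeating polynomials, the bound $(24en)^p$ holds for every $n\ge1$.

Each consideration set has the form $\{m:z_m(X,A_h)>t_h\}$. Treat the thresholds $t_h$ as free parameters, so that $p=Md+Hd^2+H$. First fix the signs of the $HM^2$ cubics $x_m^\top A_hx_j$. The $HM$ functions $z_m(X,A_h)-t_h$ are then polynomials of degree at most $3$. The number of attainable tuples of sets is therefore at most
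$$(24eHM^2)^p(24eHM)^p=\exp\big(O(p\log(eM))\big).$$

The number of nonempty sets of size at most $k$ is $\exp(\Omega(k\log(eM/k)))$. For $k\le M/2$ this follows from $\binom Mk\ge(M/k)^k$, and for larger $k$ from the case $\lfloor M/2\rfloor$. Hence $Md+2Hd^2\ge p=\Omega(Hb)$, which gives the claim.

**Step 3: Upper bound for weights.** Theorem 2 gives $O(\sqrt k)$. It remains to obtain $O(1+Hk/M)$ when $H\le M$.

Give each class $\lfloor M/H\rfloor$ units. Divide its support among them into parts of size at most $s=\lceil2Hk/M\rceil$. For unit $j$, owned by class $h_j$, choose a polynomial $P_j$ of degree at most $2s$ that equals the target scores on its part and is nonpositive on the rest of $[M]$. To construct it, interpolate and then subtract a large multiple of $\prod_a(m-a)^2$, where $a$ ranges over the part. Set
$$F_j^h(m)=P_j(m)-L(h-h_j)^2 .$$
The query is $(1,m,\dots,m^{2s})$. The key holds $1,h_j,h_j^2$ and the coefficients of $P_j$. For large $L$, Lemma 6 gives exactly the target scores in dimension $4s+5$. □

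### A.6 Proof of Theorem 4: Upper Bound for Sets

**Setup.** Put
$$K=\lfloor M/k\rfloor,\qquad \ell=\Big\lfloor\frac{\log M}{16\log(2K)}\Big\rfloor,\qquad Z=(2K)^\ell .$$
Then $k\le M/K\le2k$ and $\log(2K)=\Theta(\log(eM/k))$. If $\ell=0$, then $b=\Theta(k)$ and the bound for weights suffices. Assume $\ell\ge1$, so that
$$b=\Theta(k/\ell),\qquad Z\ge2,\qquad K\ell\le Z,\qquad Z^{16}\le M.\tag{4}$$

Steps 1 and 2 store the sets in the class matrices and give dimension $O(\sqrt b)$. Steps 3 to 6 store them in the embedding and give $O(1+Hb/M)$.

**Step 1: A dictionary of sparse patterns.** Split the positive integers into consecutive batches of length $K\ell$. Let $\beta(a)$ be the integer index of the batch containing $a$, and $\rho(a)\in\{0,\dots,K\ell-1\}$ its position there.

List the sets of at most $\ell$ positions as $I_1,\dots,I_N$, including the empty set. Then $N\le(eK)^\ell$. Define
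$$\Omega=\{K\ell p+\rho:\ p\in[N],\ \rho\in I_p\},\qquad |\Omega|\le\ell(eK)^\ell\le Z^3 .$$
A *word* is a pair $(\beta,w)$ with $w=K\ell p$ for some $p\in[N]$. It describes the set
$$\{a:\ \beta(a)=\beta,\ w+\rho(a)\in\Omega\},$$
which is a copy of $I_p$ in batch $\beta$.

Split a set $S\subseteq[n]$ within each batch into pieces of size at most $\ell$. This shows that $S$ is the union of the sets described by at most
$$|S|/\ell+\lceil n/(K\ell)\rceil\tag{5}$$
words, with at most $K$ words in any one batch.

**Step 2: Storing words in the class matrix.** By (4), $k/\ell\ge M/(2Z)\ge Z^2$. Hence (5) describes any consideration set $\mathcal C$ with at most $3k/\ell+1\le4k/\ell$ words.

Let $r=\lceil2\sqrt{k/\ell}\rceil$, so that $K\le r\le3\sqrt M$. Sort the words by batch and deal them cyclically into $r$ piles. Each pile receives at most $r$ words, and they lie in distinct batches.

Let $\mathcal B_j$ be the set of batches in pile $j$. Choose a polynomial $P_j$ of degree less than $r$ with $P_j(\beta)=w$ for each word $(\beta,w)$ in that pile. For $j\in[r]$ and $i\in\Omega$, define
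$$F_{j,i}(m)=1-\big(P_j(\beta(m))+\rho(m)-i\big)^2-\prod_{\beta\in\mathcal B_j}(\beta(m)-\beta)^2 .$$
By integrality, this is positive exactly when pile $j$ has a word $(\beta(m),w)$ with $w+\rho(m)=i$. Thus some unit is positive at $m$ if and only if $m\in\mathcal C$.

These units are bilinear in the query $(\beta(m)^f\rho(m)^{f'})_{0\le f\le2r,\,0\le f'\le2}$ and the key $e_j\otimes(1,i,i^2)$. Only the coefficient matrix depends on $\mathcal C$. There are $r|\Omega|\le3\sqrt M Z^3\le M$ units. Lemma 6 gives
$$d_{\rm set}(M,k,\infty)\le9r+3=O(\sqrt b).\tag{6}$$

For finite $H$, put $D=\lceil H/(K\ell)\rceil=O(1+Hb/M)$. It remains to achieve dimension $O(D)$. By (6), we may assume $D\le\sqrt M$, and hence $H\le Z\sqrt M$.

An option that belongs to at most $H/K$ of the sets could store its own memberships in $2D$ words, by (5). The difficulty is that some options may belong to far more sets. We move the excess into keys by a routing argument, which extends the dyadic-box construction of Pach and Tardos (2013) and Csikós et al. (2019).

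**Step 3: A routing network.** Let $n=K^2$ and $\Delta=6K$. A *route* is a pair $(u,v)\in[2n]^\ell\times[2n]^\ell$. A *cell* is a tuple
$$(i;\ u_1,\dots,u_i;\ v_i,\dots,v_\ell)$$
with $i\in[\ell]$, all other entries in $[2n]$, and $u_i,v_i\le n$. A route *visits* the cells with which it agrees.

The cells sharing $(i,u_{<i},v_{>i})$ form an $n\times n$ *switch*. We call its rows and columns *lines*. The network has $G=\ell(2n)^{\ell-1}n^2$ cells. With $R=\Delta(2n)^\ell$, we have
$$G\le Z^4,\qquad R\le3Z^3,\qquad R/G=12/(K\ell).\tag{7}$$

*Claim. If a set of cells meets every line in at most $\Delta$ cells, then it is exactly the set visited by some list of $R$ routes.*

König's theorem splits a bipartite graph of maximum degree at most $\Delta$ into $\Delta$ matchings. It therefore suffices to treat a set that is a partial matching in every switch, using $(2n)^\ell$ routes.

Extend each partial matching $v_i\mapsto u_i$ to a permutation of $[2n]$ that uses no further pair in $[n]^2$. To do so, send unmatched inputs in $[n]$ to outputs above $n$, and give unmatched outputs in $[n]$ inputs above $n$. Match the rest arbitrarily.

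For each $v\in[2n]^\ell$, define $u_1,\dots,u_\ell$ successively, obtaining $u_i$ by applying the permutation of switch $(i,u_{<i},v_{>i})$ to $v_i$. By induction on $i$, the map $v\mapsto(u_{<i},v_{\ge i})$ is a bijection of $[2n]^\ell$. Every input of every switch is therefore used exactly once. The visited cells are precisely the prescribed ones, which proves the claim.

**Step 4: Placing the options.** Fix the sets $\mathcal C_1,\dots,\mathcal C_H$. Place the options in distinct cells of $\lceil M/G\rceil$ copies of the network, uniformly at random.

Call $(h,m)$ *blocked* if $m\in\mathcal C_h$ and one of the two lines through $m$ contains more than $\Delta$ members of $\mathcal C_h$. Given the cell of such a member $m$, any $\Delta$ other cells all hold members of $\mathcal C_h$ with probability at most $(k/M)^\Delta\le K^{-\Delta}$. Hence
$$\Pr[(h,m)\text{ is blocked}]\le2\binom n\Delta K^{-\Delta}\le2(e/6)^{6K}\le K^{-2}.$$

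Fix a placement with at most $HM/K^2$ blocked pairs. Call an option *heavy* if it is blocked for more than $H/K$ classes, and *light* otherwise. There are at most $M/K$ heavy options.

Move the heavy options to $\lceil M/G\rceil$ fresh networks, using only cells with $u_i\equiv v_i\pmod K$. These cells form a $1/K$ fraction of all cells, so there is enough room. Each line contains only $K\le\Delta$ of them.

Let $\mathcal C'_h$ consist of the heavy members and the unblocked light members of $\mathcal C_h$. Then:

- each $\mathcal C'_h$ meets every line in at most $\Delta$ cells;
- each option lies in $\mathcal C_h\setminus\mathcal C'_h$ for at most $H/K$ classes.

**Step 5: Storing routes in keys.** By Step 3, for each class $h$ and each network we can choose $R$ routes that visit exactly the cells of $\mathcal C'_h$ in that network.

Let $\bar u$ be the lexicographic rank of $u$, and $\bar v$ the lexicographic rank of $v$ read backwards. A route visits a given cell exactly when $\bar u\in[a,a']$ and $\bar v\in[c,c']$, for two integer intervals determined by the cell. The quantity
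$$V=8^{a-\bar u}+8^{\bar u-a'}+8^{c-\bar v}+8^{\bar v-c'}$$
is at most $4$ in that case, and at least $8$ otherwise. It is the inner product of a cell vector and a route vector in $\mathbb R^4$, both with positive entries.

There are at most $4M/G$ networks. Group them into bundles of $s=192D$, the last possibly incomplete. Create one unit $j$ for each class $h_j$, bundle $\gamma_j$ and route index in $[R]$.

The key of unit $j$ has $s$ slots, one for each network in its bundle. Each slot holds the vector of the corresponding route, and unused slots are zero. The key also holds $1,\gamma_j,\gamma_j^2,h_j,h_j^2$.

The query of option $m$ holds its cell vector in the slot of its network and zeros in the other slots. It also holds $1,\gamma(m),\gamma(m)^2$, where $\gamma(m)$ is the index of its bundle.

Let $V_j(m)\ge0$ be the inner product of the slot parts, and set
$$F_j^h(m)=5-V_j(m)-5(\gamma(m)-\gamma_j)^2-5(h-h_j)^2 .$$
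This is positive exactly when the class and bundle match and the stored route visits the cell of $m$. Some unit is therefore positive if and only if $m\in\mathcal C'_h$.

The dimension is $O(D)$. By (4) and (7), the number of units is at most
$$HR\Big(\frac{4M}{Gs}+1\Big)\le\frac{48DM}{s}+3Z^4\sqrt M\le\frac M2 .$$

**Step 6: Storing the remainder in queries.** For each option $m$, apply (5) to $\{h:m\in\mathcal C_h\setminus\mathcal C'_h\}\subseteq[H]$. This set has at most $H/K$ elements. After padding with empty patterns, it is described by exactly $2D$ words $(\beta_{mj},w_{mj})$. For $j\in[2D]$ and $i\in\Omega$, define
$$F^h_{j,i}(m)=1-\big(w_{mj}+\rho(h)-i\big)^2-\big(\beta_{mj}-\beta(h)\big)^2 .$$
Some such unit is positive if and only if $m\in\mathcal C_h\setminus\mathcal C'_h$.

The query consists of $1$ and the numbers $w_{mj},w_{mj}^2,\beta_{mj},\beta_{mj}^2$ for $j\in[2D]$. The key is $e_j\otimes(1,i,i^2)$. The dimension is $O(D)$, and there are $2D|\Omega|\le2\sqrt MZ^3\le M/2$ units.

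**Conclusion.** Merge the systems of Steps 5 and 6. They use at most $M$ units in dimension $O(D)$, and class $h$ has positive scores exactly on $\mathcal C_h$. Together with (6), this proves the upper bound. □

## B Limitations

**Scope.** The upper bounds and the lower bound for sets are proved for ReLU. The lower bounds for weights hold, by the same proof, for any locally Lipschitz activation, including tanh. The constructions may need large weights and high precision. They do not show that gradient training finds these parameters, or that the parameters satisfy a given norm constraint. The constants in Appendix A.6 are large, so the logarithmic saving is an asymptotic statement.

**Remaining Gaps.** When $M=n^2+1$, Theorem 1 leaves the two values $n$ and $n+1$. For sparse gates, Theorem 2 locates the leading constant only between $1$ and $\sqrt2$.
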